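# Sample Size Thresholds for Unbiased Estimation of the Multivariate Von Mises Distribution

Claude

*Autonomous unpublished manuscript*

Estimates of multivariate von Mises parameters are biased in small samples, and penalization has been proposed to offset this. In this paper, we determine how many observations $N$ are needed before the bias can be removed altogether. Consider the $p$-variate sine model with known mean directions. For all $p$ outside a set of density zero, the concentrations have an exactly unbiased estimator if and only if $\binom N2\ge p$, and the dependence matrix has one if and only if $N$ reaches the Ledermann bound of factor analysis. These thresholds are $\sqrt{2p}+O(1)$ and $p-\sqrt{2p}+O(1)$. We also prove that the best unbiased estimator of a concentration has variance $O(1/(N-\sqrt{2p}))$, provided that the corresponding marginal density is bounded below and $N-\sqrt{2p}$ is at least logarithmic in $p$ and in the size of the parameters. No sparsity is assumed. The constants in the existence results are large, and we do not show that the best estimator can be computed efficiently.

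## 1. INTRODUCTION

Vectors of angles describe protein conformations, the phases of brain signals, and the geometry of neurons.[1–4] A standard model for such data is the multivariate von Mises distribution.[2,3] It has a concentration $\kappa_j$ for each of its $p$ angles and a dependence parameter $\lambda_{jk}$ for each pair, hence $d=p(p+1)/2$ parameters besides the mean directions. The number of observations $N$ is often much smaller than $d$.

Rodriguez-Lujan et al.[5] studied this setting by simulation. Their tests rejected the unbiasedness of maximum pseudo-likelihood in all eight configurations for the concentrations, and in five for the dependence matrix. They introduced a Frobenius penalty, partly to compensate for this bias, and asked for an analytical study. Their findings raise a question about the model itself: when is the bias a defect of the estimator, and when is it forced by the sample size?

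The usual corrections remove the leading term of the bias for fixed $d$.[6,7] When $d$ grows, the general theory of root-$N$ estimation asks for roughly $N\gg d^2$ with maximum likelihood,[8] $N\gg d^{3/2}$ with the jackknife,[9] and $N\ge d^{1+\varepsilon}$ with iterated bootstrap corrections.[10] Score matching avoids the normalizing constant,[11] and its debiased versions allow smaller samples under sparsity.[12] None of these methods is exactly unbiased in general.

An exactly unbiased estimator of a natural parameter is available when the sufficient statistic has a sufficiently smooth density.[13,14] It can be written as the divergence of a vector field, as in Rugh's formula for temperature[15] and in Malliavin calculus.[16] We use this known mechanism. The difficulty is to find the sample size at which the smoothness appears, particularly when the sufficient statistic has no density at all. The closest question we know of concerns the sample size at which Gaussian maximum likelihood estimates exist.[17]

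Table I gives our answer. The mean directions are known throughout, as in the analysis of Ref. 5 after centering, and $C_0=10^{11}$ is a constant that we have not tried to optimize.

**Table I.** Sample sizes for unbiased estimation with known mean directions.

| Parameter | Every estimator is biased if | An unbiased estimator with finite variance exists if |
|---|---|---|
| $\kappa_j$ | $\binom N2<p$ and $p\ge9$ | $\binom N2\ge p+C_0$ |
| $\lambda_{jk}$, for $N\le p$ | $\binom{p-N+1}2>p$ | $\binom{p-N+1}2\le p-C_0$ |

Near the thresholds, one more observation changes each binomial coefficient by about $\sqrt{2p}$. The table therefore determines both thresholds exactly for all $p$ outside a set of density zero. The second is the Ledermann bound of factor analysis.[18,19] The two add up to $p+2$, the sample size required by the classical unbiased estimator of a normal precision matrix.

We also show that the concentrations become estimable at the parametric rate shortly after their threshold. For example, if $|\kappa_j|+\sum_k|\lambda_{jk}|$ is bounded uniformly in $j$ and $p$ is large, then any $N\ge(1+\varepsilon)\sqrt{2p}$ gives exact unbiasedness with variance $O(1/N)$. Such a sample can have size of order $d^{1/4}$, and then contains far fewer numbers than the model has parameters.

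Section 2 introduces the model and proves the negative results. Section 3 constructs the estimator of the concentrations and bounds the optimal variance. Section 4 treats the dependence matrix, and Section 5 discusses limitations and open questions.

## 2. THE MULTIVARIATE VON MISES DISTRIBUTION

### 2.1. Density and Sufficient Statistic

With the mean directions rotated to zero, the density on the torus is proportional to

$$\exp\Big\{\sum_j\kappa_j\cos\theta_j+\sum_{j<k}\lambda_{jk}\sin\theta_j\sin\theta_k\Big\}.$$

We let $\xi=(\kappa,\Lambda)$ range over $\mathbb R^d$, where $\Lambda=(\lambda_{jk})$ is symmetric with zero diagonal. Our estimators are unbiased at every $\xi$, and our impossibility theorem holds on every open set. Both therefore apply to the unimodal region[20] used in Ref. 5, where $\operatorname{diag}(\kappa)-\Lambda$ is positive definite.

Let $\Theta=(\theta_{nj})$ be the $N\times p$ matrix of independent observations. Write $s_j,c_j\in\mathbb R^N$ for the sines and cosines of column $j$, and let $S$ be the matrix with columns $s_j$. The sample has density $e^{\xi\cdot T}/Z(\xi)$, where $T=(U,G)$ is given by

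$$U_j=\sum_n\cos\theta_{nj},\qquad G_{jk}=s_j\cdot s_k\quad(j<k).$$

An estimator is a function of $\Theta$ with finite mean. For fixed $\xi$, the sample density is bounded above and below, so the finiteness of a moment does not depend on $\xi$.

We measure the size of the parameters by

$$\Gamma=2+\max_j\Big(|\kappa_j|+\sum_k|\lambda_{jk}|\Big).$$

Given the other columns, the angles in any column of $\Theta$ are independent von Mises variables with concentration at most $\Gamma$. In particular, their conditional densities are at most $\Gamma$.

For a matrix $B$, put $\sigma(B)=\min_{|y|=1}|B^Ty|$. We will use Esseen's inequality for a real random variable $X$:

$$P(|X|\le\delta)\le C\delta\int_{|t|\le1/\delta}|Ee^{\mathrm itX}|\,dt.$$

### 2.2. Unavoidable Bias

THEOREM 1. *Let $O\subset\mathbb R^d$ be a nonempty open set, and let $\xi_\alpha$ be a coordinate of $\xi$. Suppose that either*

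*(a) $\xi_\alpha=\kappa_j$, $p\ge9$, and $\binom N2<p$; or*

*(b) $\xi_\alpha=\lambda_{jk}$, $N\le p$, and $\binom{p-N+1}2>p$.*

*Then there is $b>0$ such that every estimator $F$ satisfies $\sup_{\xi\in O}|E_\xi F-\xi_\alpha|\ge b$.*

*Proof.* For a real polynomial $f$ in $d$ variables, differentiation in $\xi$ gives

$$f(\nabla)\,[Z\,E_\xi F]=\int Ff(T)e^{\xi\cdot T},\qquad f(\nabla)\,[\xi_\alpha Z]=\int(\xi_\alpha f+\partial_\alpha f)(T)\,e^{\xi\cdot T}.\tag{1}$$

Let $\mathcal I$ be the ideal of polynomials with $f(T)\equiv0$. Suppose that the conclusion fails, so that $E_\xi F_i\to\xi_\alpha$ uniformly on $O$ for some estimators $F_i$.

For $f\in\mathcal I$, the operator $f(\nabla)$ annihilates every $Z\,E_\xi F_i$. Passing to the limit in distributions, it annihilates $\xi_\alpha Z$ on $O$. Hence $\int(\partial_\alpha f)(T)e^{\xi\cdot T}=0$ on $O$. Applying $(\partial_\alpha f)(\nabla)$ to this equation gives $\int(\partial_\alpha f)(T)^2e^{\xi\cdot T}=0$. Thus $\mathcal I$ is stable under $\partial_\alpha$. Since $\mathcal I$ is invariant under relabeling the angles, it is stable under every $\partial/\partial U_j$ in case (a), and under every $\partial/\partial G_{jk}$ in case (b).

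We now count dimensions. The trigonometric polynomials in $\Theta$ generate a field of transcendence degree $Np$. For $N\le p$, the entries of $M=S^TS$ generate a subfield of transcendence degree

$$Np-\binom N2=\binom{p+1}2-\binom{p-N+1}2,\tag{2}$$

the dimension of the symmetric matrices of rank $N$.

In case (b), this number is smaller than $\binom p2$. Therefore $\mathcal I$ contains a nonzero polynomial in $G$ alone. Repeated differentiation puts a nonzero constant in $\mathcal I$, a contradiction.

In case (a), the assumptions imply $p\ge2N+1$. Choose disjoint sets $X,Y$ of $N$ indices avoiding $j$. Then $M_{jj}=M_{jY}M_{XY}^{-1}M_{Xj}$, as in Anderson and Rubin.[21] Hence $G$ alone generates a field of transcendence degree (2).

The $U_j$ are algebraically independent over this field. Otherwise, $\mathcal I$ would contain a nonempty sum $\sum_{\mathbf m}U^{\mathbf m}f_{\mathbf m}(G)$ with no $f_{\mathbf m}$ in $\mathcal I$. Applying $\partial_U^{\mathbf m}$ with $|\mathbf m|$ maximal would give $f_{\mathbf m}\in\mathcal I$. It follows that $p+Np-\binom N2\le Np$, contrary to the assumption. □

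The bound $b$ does not depend on the variance of $F$. Below these sample sizes, no penalty can make the bias uniformly small at will, even if it is selected from the data.

### 2.3. Estimators from Vector Fields

The next lemma is the classical integration by parts,[15,16] with a condition that controls the singularities. For a vector field $u$ on the sample space, $\partial_u$ denotes differentiation along $u$.

LEMMA 1. *Let $B(\Theta)$ be a matrix of trigonometric polynomials with $E\sigma(B)^{-4m}<\infty$ for an integer $m\ge2$. Let the components of $u$ be among those of $B^T(BB^T)^{-1}e$, where $e$ is a fixed vector, and suppose that $\partial_uT$ is the coordinate vector $e_\alpha$. Define*

$$H_0=1,\qquad H_i=-\operatorname{div}(H_{i-1}u)-\xi_\alpha H_{i-1}.$$

*Then, for smooth $\varphi$ and $i\le m$,*

$$E[\partial_\alpha^i\varphi(T)]=E[\varphi(T)H_i].\tag{3}$$

*In particular, $-\operatorname{div}u$ is an unbiased estimator of $\xi_\alpha$ with finite variance.*

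*Proof.* Write $\sigma=\sigma(B)$, a bounded Lipschitz function. Differentiating $(BB^T)^{-1}$ adds one more such factor. Each term of $H_i$ thus contains at most $2i$ of them, and

$$|u|\le C\sigma^{-2},\qquad |H_i|\le C\sigma^{-4i},\tag{4}$$

where $C$ does not depend on $\Theta$.

Let $\chi=\min\{1,(\sigma/\varepsilon-1)_+\}$. The derivative of the log density along $u$ is $\xi_\alpha$, so integration by parts on the torus gives

$$E[\chi H_{i-1}\partial_\alpha\varphi(T)]=E[\chi H_i\varphi(T)]-E[H_{i-1}\varphi(T)\,\partial_u\chi].$$

The last integrand is bounded by $C\sigma^{-4i}\mathbf 1\{\sigma\le2\varepsilon\}$. Letting $\varepsilon\to0$ and iterating proves Equation (3). The case $i=1$, $\varphi=1$ gives unbiasedness, and (4) gives a finite variance. □

## 3. UNBIASED LEARNING OF THE CONCENTRATIONS

### 3.1. The Rotation Estimator

Applying one rotation of $\mathbb R^N$ to all the vectors $s_j$ preserves $G$. For normal data such a rotation preserves the whole scatter matrix, which is the basis of rotation tests.[22] Here it changes $U$. We use its $\binom N2$ degrees of freedom to move one $U_j$ while fixing the others.

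Give the skew-symmetric $N\times N$ matrices the inner product $\langle\Omega,\Omega'\rangle=\sum_{n<m}\Omega_{nm}\Omega'_{nm}$. With $x\wedge y=xy^T-yx^T$, we have $\langle\Omega,x\wedge y\rangle=x^T\Omega y$. For $u=(u_1,\dots,u_p)\in\mathbb R^{N\times p}$ and skew-symmetric $\Omega$, define the linear map

$$A(u,\Omega)=\big((c_k\circ u_k-\Omega s_k)_{k\le p},\ (-s_k\cdot u_k)_{k\le p}\big),$$

where $\circ$ is the entrywise product. Its adjoint is

$$A^T(z,a)=\Big((c_k\circ z_k-a_ks_k)_{k\le p},\ -\sum_kz_k\wedge s_k\Big).\tag{5}$$

If $A(u,\Omega)=(0,e_j)$, then $\partial_us_k=\Omega s_k$ for all $k$. Consequently,

$$\partial_uG=0,\qquad\partial_uU=e_j.\tag{6}$$

ALGORITHM 1.

Input: Centered sample $\Theta$ and an index $j$

Output: Estimate $\hat\kappa_j$

Steps:

1. Form the matrix $A=A(\Theta)$.
2. Set $(u,\Omega)=A^T(AA^T)^{-1}(0,e_j)$.
3. Return $\hat\kappa_j=-\sum_{n,k}\partial u_{nk}/\partial\theta_{nk}$.

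The output is a rational function of the sines and cosines of the data. It does not involve the normalizing constant.

### 3.2. Unbiasedness

To apply Lemma 1, we need negative moments of $\sigma(A)$. The entries of $A$ are dependent, and at the threshold its number of columns exceeds its number of rows by only a constant. We follow the strategy of Rudelson and Vershynin:[23] bound distances to subspaces, after excluding structured normal vectors. The relevant structure here is low rank, as in Birch's treatment of systems of forms.[24]

In this subsection, $C$ denotes absolute constants. The symbol $K$ denotes quantities of the form $(N\Gamma)^C$ and may change from line to line. For a vector of angles $x$, put $w(x)=\tan x\wedge\sin x$.

LEMMA 2. *Let $x_1,\dots,x_N$ be independent angles with densities at most $\Gamma$. For skew-symmetric $\Omega$ and disjoint index sets $X,Y$ of size $r$,*

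$$\big|Ee^{\mathrm i\langle\Omega,w(x)\rangle}\big|\le(C\Gamma^2)^r\,|\det\Omega_{XY}|^{-1/12}.\tag{7}$$

*If $|\Omega|=1$, then for every $\delta>0$,*

$$P\big(|\langle\Omega,w(x)\rangle|\le\delta\big)\le K\delta^{1/12}.\tag{8}$$

*Proof.* We first show that, uniformly in $b$,

$$\Big|\int_0^{2\pi}e^{\mathrm i(a\tan t+b\sin t)}dt\Big|\le C(1+|a|)^{-1/4}.\tag{9}$$

Assume $|a|\ge4$. The phase has derivative $(a+b\cos^3t)/\cos^2t$. If the set where $|a+b\cos^3t|\le|a|^{1/4}$ is nonempty, then $|b|\ge|a|/2$. On that set, $\cos^3t$ lies in an interval of length at most $4|a|^{-3/4}$, so the set has measure at most $C|a|^{-1/4}$. Its complement splits into a bounded number of intervals on which the derivative is monotone and at least $|a|^{1/4}$ in absolute value. Van der Corput's first-derivative estimate bounds the integral over each of them by $C|a|^{-1/4}$. This proves (9).

Condition on the angles outside $X\cup Y$, and call the two remaining groups $x$ and $y$. Up to terms that depend on one group only, $\langle\Omega,w\rangle$ equals

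$$\Psi(x,y)=\tan x\cdot\Omega_{XY}\sin y-\sin x\cdot\Omega_{XY}\tan y.$$

The conditional expectation is therefore the uniform average of $e^{\mathrm i\Psi(x,y)}f(x)g(y)$, with $|f|,|g|\le(2\pi\Gamma)^r$. Apply the Cauchy–Schwarz inequality in $x$, and then (9) to each coordinate of $x$. The squared modulus of the average is at most

$$(C\Gamma^4)^r\,E\prod_{n\in X}\Big(1+\big|[\Omega_{XY}(\sin y-\sin y')]_n\big|\Big)^{-1/4},$$

where $y,y'$ are independent and uniform.

The sine of a uniform angle has a density in $L^{6/5}$, and $(1+|t|)^{-1/4}$ belongs to $L^6$. Given $y'$, Hölder's inequality and a linear change of variables bound the last expectation by $C^r|\det\Omega_{XY}|^{-1/6}$. This proves (7).

A unit matrix $\Omega$ has an entry of size at least $1/N$. Inequality (7) with $r=1$ and Esseen's inequality now give (8). □

Fix $L=113$ and $r=12(L+1)$. For $0<\delta<1$, call a unit skew-symmetric matrix *$\delta$-degenerate* if $|\det\Omega_{XY}|<\delta^r$ for all disjoint $X,Y$ of size $r$.

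LEMMA 3. *There is a set of at most $(K/\delta)^{3rN}$ unit skew-symmetric matrices such that every $\delta$-degenerate matrix lies within $K\delta$ of one of them.*

*Proof.* Let $\Omega$ be $\delta$-degenerate. Choose disjoint $X,Y$ of equal size $i\le r$ that maximize $\delta^{-i}|\det\Omega_{XY}|$, where the empty determinant is 1. The maximum is at least 1, so $i<r$ and $\Omega_{XY}$ is invertible.

For $n\notin X\cup Y$, put $b_n=\Omega_{nY}\Omega_{XY}^{-1}$. By Cramer's rule and maximality, the entries of $b_n$ lie in $[-1,1]$. For distinct $n,m\notin X\cup Y$, the Schur complement formula and maximality give

$$|\Omega_{nm}-b_n\Omega_{Xm}|\le\delta.$$

Classify the degenerate matrices by $X$, by $Y$, and by the values to precision $\delta$ of the vectors $b_n$ and of the rows indexed by $X\cup Y$. These are at most $3rN$ numbers in $[-1,1]$, so there are at most $(N+1)^{2r}(3/\delta)^{3rN}$ classes. Two matrices in one class differ entrywise by at most $(2r+2)\delta$. Take one matrix from each class. □

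PROPOSITION 1. *If $\binom N2\ge p+C_0$, then $E\sigma(A)^{-16}\le K$.*

*Proof.* By Equation (5), appending columns to $\Theta$ can only decrease $\sigma(A)$. We append independent uniform columns until $p=\binom N2-2L$. The value of $C_0$ ensures $N>4\cdot10^5$, and hence

$$p-1\ge144rN,\qquad N-L\ge12L^2.$$

Let $w_j$ be the value of $w$ at column $j$. A superscript $R$ restricts a vector to the rows $R$, and a skew-symmetric matrix to $R\times R$. Fix $0<\delta<1$. We claim that each of the following properties fails with probability at most $K\delta^L$.

(i) Fewer than $L$ positions $(n,j)$ satisfy $|\cos\theta_{nj}|\le\delta$.

(ii) For every set $\mathcal B$ of fewer than $L$ positions and every column $j$ not meeting $\mathcal B$, the matrix $w_j$ is at distance at least $\delta^2$ from

$$V=\operatorname{span}\big(\{w_k:k\ne j\}\cup\{e_n\wedge s_k:(n,k)\in\mathcal B\}\big).$$

(iii) For every set $R$ of at least $N-L$ rows, every set $J$ of at most $L$ columns, and every $j\in J$, the matrix $w_j^R$ is at distance at least $\delta$ from the span of the $w_k^R$ with $k\in J\setminus\{j\}$. The same holds with $s$ in place of $w$.

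There are at most $K$ choices of the sets and indices involved, so it suffices to consider one choice in each case.

*Property (i).* Any $L$ specified cosines are all at most $\delta$ in absolute value with probability at most $(C\Gamma\delta)^L$.

*Property (ii).* The space $V$ does not depend on column $j$, and its codimension exceeds $L$. Suppose first that $V^\perp$ contains a $\delta$-degenerate matrix. Then one of the matrices $\Omega_0$ of Lemma 3 satisfies

$$|\langle\Omega_0,w_k\rangle|\le K\delta|w_k|\quad\text{for all }k\ne j.\tag{10}$$

Since $|w_k|\le N/\min_n|\cos\theta_{nk}|$, the event $|w_k|>\delta^{-1/2}$ has probability at most $K\delta^{1/2}$ given the other columns. By (8), each inequality in (10) therefore has conditional probability at most $K\delta^{1/24}$. Each involves a single column, so these bounds multiply. The probability that $V^\perp$ contains a $\delta$-degenerate matrix is at most

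$$\min\big\{1,(K/\delta)^{3rN}(K\delta^{1/24})^{p-1}\big\}\le\min\big\{1,(K\delta^{1/48})^{p-1}\big\}\le(K\delta^{1/48})^{48L},$$

which has the required form.

Now condition on the columns other than $j$, and suppose that $V^\perp$ contains no such matrix. Project $w_j$ onto an $L$-dimensional subspace of $V^\perp$. By (7), the characteristic function of the projection is bounded by $\min\{1,K(\delta|\Omega|)^{-L-1}\}$. Fourier inversion bounds its density by $K\delta^{-L}$. The projection thus has norm below $\delta^2$ with probability at most $K\delta^L$.

*Property (iii).* Condition on the columns other than $j$, and choose $12L$ disjoint blocks of $L$ rows in $R$. Each block supports a unit skew-symmetric matrix orthogonal to the at most $L-1$ other matrices $w_k^R$. If the distance is below $\delta$, the inner product of $w_j$ with each of these $12L$ matrices is below $\delta$ in absolute value. These events are independent, so (8) gives the bound $K\delta^L$. The argument for $s_j$ is the same, using $P(|b\cdot s_j|\le\delta)\le K\delta^{1/2}$ for unit vectors $b$.

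*The singular value.* Assume (i)–(iii). Let $\mathcal B$ be the set of positions in (i), let $J$ be the columns that meet it, and let $R$ be the rows that do not. Suppose that $|A^T(z,a)|\le1$. By (5), we have $|\sum_jz_j\wedge s_j|\le1$, and for $(n,j)\notin\mathcal B$,

$$|z_{nj}-a_j\tan\theta_{nj}|\le\delta^{-1},\qquad|z_{nj}|\le(1+|a_j|)\delta^{-1}.\tag{11}$$

Thus $\sum_ja_jw_j$ lies within $K\delta^{-1}$ of the span of the $e_n\wedge s_k$ with $(n,k)\in\mathcal B$. For $j\notin J$, property (ii) gives $|a_j|\le K\delta^{-3}$, and then $|z_j|\le K\delta^{-4}$. Hence

$$\Big|\sum_{j\in J}z_j\wedge s_j\Big|\le K\delta^{-4}.\tag{12}$$

Restricting (12) to $R\times R$ and using (11), we get $|\sum_{j\in J}a_jw_j^R|\le K\delta^{-4}$. For $j\in J$, property (iii) gives $|a_j|\le K\delta^{-5}$, and then $|z_j^R|\le K\delta^{-6}$.

Finally, for $n\notin R$, the entries of (12) in $\{n\}\times R$ give $|\sum_{j\in J}z_{nj}s_j^R|\le K\delta^{-6}$. Property (iii) yields $|z_{nj}|\le K\delta^{-7}$.

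We have shown that $P(\sigma(A)^{-1}>K\delta^{-7})\le K\delta^L$ for all $\delta\in(0,1)$. Since $L>7\cdot16$, integration completes the proof. □

THEOREM 2. *If $\binom N2\ge p+C_0$, the estimator $\hat\kappa_j$ of Algorithm 1 is unbiased and has finite variance at every $\xi\in\mathbb R^d$.*

*Proof.* By Equation (6) and Proposition 1, Lemma 1 applies with $B=A$ and $m=4$. □

### 3.3. Variance

By the Lehmann–Scheffé theorem, $\kappa_j^*=E[\hat\kappa_j\mid T]$ is the minimum-variance unbiased estimator. The Cramér–Rao inequality shows that its variance is at least $1/N$, whereas Proposition 1 only gives a polynomial upper bound.

We close this gap with a second transformation that preserves $G$. The reflection $\theta_{nj}\mapsto\pi-\theta_{nj}$ fixes the sine and reverses the cosine. The resulting random signs spread $U_j$ over a range of order $\sqrt N$, but only over finitely many values. Rotations supply the remaining smoothness, and their polynomial cost is multiplied by an exponentially small factor.

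THEOREM 3. *For every $\beta>0$, there is a constant $C_\beta$ with the following property. If the marginal density of $\theta_j$ is at least $\beta$ and $N\ge\sqrt{2p}+C_\beta\log(p\Gamma)$, then*

$$\frac1N\le\operatorname{Var}(\kappa_j^*)\le\frac{C_\beta}{N-\sqrt{2p}}.$$

The density condition concerns a single angle. It holds with $\beta=e^{-4b}/(4\pi)$ whenever $|\kappa_j|+E|\sum_k\lambda_{jk}\sin\theta_k|\le b$, because the conditional concentration is then at most $2b$ with probability at least $1/2$.

*Proof.* Here $C$ and $\eta>0$ depend only on $\beta$. Write $\partial=\partial/\partial U_j$, and let $\|\cdot\|$ be the total variation norm.

*Splitting the sample.* Let $N_0$ be the least integer with $\binom{N_0}2\ge p+C_0$, and put $M=N-N_0$. For large $C_\beta$, we have $M\ge(N-\sqrt{2p})/2$. Let $\mu$ be the law of $T$, and let $\mu_0$ be the law of the statistic computed from the first $N_0$ observations.

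Each nonzero entry of $A$ is a sine or cosine, up to sign, and the dimensions of $A$ are polynomial in $N_0$. For $i\le4$, the constant in (4) is therefore a fixed power of $N_0\Gamma$. Equation (3) and Proposition 1 give

$$\|\partial^i\mu_0\|\le(p\Gamma)^C\qquad(i\le4).\tag{13}$$

*The random signs.* In the last $M$ observations, condition on $\sin\theta_{nj}$ and on all angles outside column $j$. The signs of the $\cos\theta_{nj}$ are then independent, with probabilities $\pi_{n,\pm}\propto\exp(\pm\kappa_j|\cos\theta_{nj}|)$. Let $\nu$ be the conditional law of the sum of these cosines, centered at its mean. Then $\mu$ is a mixture of translates of $\mu_0*\nu$, with convolution along the $U_j$ axis.

The characteristic function $\hat\nu$ is a product of $M$ independent random factors $\hat\nu_n$, which satisfy

$$|\hat\nu_n(t)|^2=1-4\pi_{n,+}\pi_{n,-}\sin^2(t\cos\theta_{nj}),\qquad|\hat\nu_n'(t)|\le\min(|t|,1).$$

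The second bound holds because each summand is centered and has variance at most 1.

Let $f$ be the marginal density of $\theta_j$, and put $\psi(t)=\min(t^2,1)$. Since $f(x)/f(\pi-x)=e^{2\kappa_j\cos x}$,

$$1-E|\hat\nu_n(t)|^2=\int_{-\pi/2}^{\pi/2}\frac{4f(x)f(\pi-x)}{f(x)+f(\pi-x)}\sin^2(t\cos x)\,dx\ge2\beta\int_{-\pi/2}^{\pi/2}\sin^2(t\cos x)\,dx\ge\eta\psi(t).$$

It follows that

$$E|\hat\nu(t)|^2\le e^{-\eta M\psi(t)},\qquad E|\hat\nu'(t)|^2\le M^2\psi(t)e^{-\eta(M-1)\psi(t)}.\tag{14}$$

*Combining the two parts.* Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\nu=g+\rho'$ in the sense of distributions, where

$$\hat g=\chi\hat\nu,\qquad\hat\rho(t)=(1-\chi(t))\,\hat\nu(t)/(-\mathrm it).$$

We use the Carlson–Beurling inequality $\|\phi\|_1^2\le C\|\hat\phi\|_2\|\hat\phi'\|_2$. For $\phi=g^{(i)}$ with $i=2,3$, the bounds (14) give $E\|\hat\phi\|_2^2\le CM^{-i-1/2}$ and $E\|\hat\phi'\|_2^2\le CM^{-i+1/2}$. For $\phi=\rho$, both expectations are at most $CM^2e^{-\eta M}$. Together with (13), this yields

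$$\|\partial^i\mu\|\le E\|g^{(i)}\|_1+\|\partial^{i+1}\mu_0\|\,E\|\rho\|_1\le CM^{-i/2}+(p\Gamma)^CMe^{-\eta M/2}.$$

If $C_\beta$ is large enough, we obtain

$$\|\partial^i\mu\|\le CM^{-i/2}\qquad(i=2,3).\tag{15}$$

*From smoothness to variance.* We use a local form of Glaeser's inequality.[25] Let $h$ be a smooth positive density on the line, fix $\ell>0$, and put $m(x)=\sup_{|y-x|\le\ell}|h''(y)|$. Positivity and Taylor's formula give $|h'|\le h/t+tm/2$ for $0<t\le\ell$. Optimizing in $t$ gives $h'^2/h\le4h/\ell^2+2m$. Since $m(x)\le|h''(x)|+\int_{x-\ell}^{x+\ell}|h'''|$,

$$\int\frac{h'^2}h\le\frac4{\ell^2}+2\|h''\|_1+4\ell\|h'''\|_1.\tag{16}$$

Convolve $\mu$ with a normal law of variance $\varepsilon$ along the $U_j$ axis, and call the result $\mu_\varepsilon$. This preserves (15). Apply (16) with $\ell=M^{-1/2}$ to the conditional densities of that coordinate given the others, and average. The averaged right-hand side is at most $C/M$. For smooth compactly supported $\varphi$, the Cauchy–Schwarz inequality then gives

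$$\Big|\int\partial\varphi\,d\mu_\varepsilon\Big|^2\le\frac CM\int\varphi^2\,d\mu_\varepsilon.$$

Let $\varepsilon\to0$. By Equation (3) for the full sample, $\int\partial\varphi\,d\mu=E[(\kappa_j^*-\kappa_j)\varphi(T)]$. Such functions $\varphi$ are dense in $L^2(\mu)$, so $\operatorname{Var}(\kappa_j^*)\le C/M$. □

## 4. UNBIASED LEARNING OF THE DEPENDENCE MATRIX

### 4.1. Fewer Observations Than Variables

When $N<p$, the matrix $S^TS$ is singular. Its diagonal is not part of $T$, however, and can absorb up to $p$ of the resulting constraints. We reduce this to the question of whether $p$ random points lie near a quadric cone, a correspondence familiar from factor analysis.[26]

Let $DT$ be the $d\times Np$ Jacobian matrix of $T$, and define

$$\hat\xi_\alpha=-\operatorname{div}\big[(DT)^T\{DT\,(DT)^T\}^{-1}e_\alpha\big].$$

THEOREM 4. *If $N\le p$ and $\binom{p-N+1}2\le p-C_0$, then $\hat\xi$ is an unbiased estimator of $(\kappa,\Lambda)$ with finite variance at every $\xi\in\mathbb R^d$.*

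*Proof.* Constants in this proof may depend on $p$ and $\xi$. By Lemma 1, it suffices to prove $E\sigma(DT)^{-8}<\infty$.

Let $h$ be the largest integer for which $D=\binom{h+1}2$ is at most $p-96$. Removing observations can only decrease $\sigma(DT)$, so we may assume $N=p-h$. Since $p\ge C_0$, we have $h\ge96$, $p/2-h\ge96$, and $\binom N2\ge p+C_0$.

*Reduction to normal matrices.* Let $a\in\mathbb R^p$, let $\omega$ be symmetric with zero diagonal, and let $z_j$ be the columns of $S\omega$. The gradient of $a\cdot U+\sum_{j<k}\omega_{jk}G_{jk}$ has columns $c_j\circ z_j-a_js_j$. Moreover, $\sum_jz_j\wedge s_j=0$, because $S\omega S^T$ is symmetric. Equation (5) therefore implies

$$\sigma(DT)\ge\sigma(A)\min(1,\tau),\qquad\tau=\min_\omega\frac{\|S\omega\|_F}{\|\omega\|_F}.$$

By Proposition 1 and the Cauchy–Schwarz inequality, it is enough to prove $E\tau^{-16}<\infty$. The density of $S$ is bounded by a multiple of a product of arcsine densities, so it belongs to $L^{3/2}([-1,1]^{Np})$. By Hölder's inequality, it suffices to prove $E\tau^{-48}<\infty$ when $S$ has independent standard normal entries. We assume this from now on.

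*Reduction to quadrics.* The kernel of $S$ is a uniformly distributed subspace. We can realize it as the column space of a standard normal $p\times h$ matrix $Q$, with rows $q_j^T$. Put

$$\gamma=\|Q\|_F^{-2}\min_\Xi\big|(q_j^T\Xi q_j)_{j\le p}\big|\le1,$$

where $\Xi$ ranges over the Frobenius unit sphere of symmetric $h\times h$ matrices.

Let $\Pi$ be the orthogonal projection onto $\ker S$. Then

$$\|\omega-\Pi\omega\Pi\|_F\le2\|S\omega\|_F/\sigma(S).$$

The matrix $\Pi\omega\Pi$ is a multiple of some $Q\Xi Q^T$. Since $\omega$ has zero diagonal,

$$\gamma\|\Pi\omega\Pi\|_F\le|\operatorname{diag}(\Pi\omega\Pi)|\le\|\omega-\Pi\omega\Pi\|_F.$$

Together, these inequalities give $\tau\ge\gamma\sigma(S)/4$.

If $\sigma(S)\le\varepsilon$, some row of $S$ lies within $\sqrt N\varepsilon$ of the span of the others, which has codimension $h+1$. This has probability at most $C\varepsilon^{h+1}$, so $E\sigma(S)^{-96}<\infty$. It remains to show that $E\gamma^{-96}<\infty$.

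*Points near a quadric.* The variable $\gamma$ is independent of $\|Q\|_F$, so we may intersect the event $\gamma\le\varepsilon$ with $\|Q\|_F\le1$ at the cost of a constant. On this intersection, there is a spherical cap of radius $\varepsilon$ on which $|q_j^T\Xi q_j|\le2\varepsilon$ for every $j$. By Fubini's theorem,

$$P(\gamma\le\varepsilon)\le C\varepsilon^{1-D}\int P(|q_1^T\Xi q_1|\le2\varepsilon)^p\,d\Xi.\tag{17}$$

Let $\zeta_1\ge\zeta_2$ be the two largest absolute eigenvalues of $\Xi$, so that $\zeta_1\ge h^{-1/2}$. The characteristic function of $q_1^T\Xi q_1$ has modulus at most $\prod_{i=1}^2(1+4t^2\zeta_i^2)^{-1/4}$. For $\varepsilon<1/2$, Esseen's inequality gives

$$P(|q_1^T\Xi q_1|\le2\varepsilon)\le\frac{C\varepsilon\log(1/\varepsilon)}{\sqrt{\max(\zeta_2,\varepsilon)}}.$$

The part of the sphere where $\zeta_2\le t$ lies within $Ct$ of the unit rank-one matrices. These form a compact manifold of dimension $h-1$, so that part has measure at most $Ct^{D-h}$. Splitting the integral in (17) into dyadic ranges of $\zeta_2$, we obtain

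$$P(\gamma\le\varepsilon)\le C\log^{p+1}(1/\varepsilon)\,\max\{\varepsilon^{p-D+1},\ \varepsilon^{p/2-h+1}\}.$$

Both exponents are at least 97, so $E\gamma^{-96}<\infty$. □

Let $N_\kappa(p)$ and $N_\Lambda(p)$ be the least sample sizes that admit unbiased estimators of $\kappa$ and of $\Lambda$, respectively.

COROLLARY 1. *If $p$ is at distance at least $C_0$ from every triangular number, then*

$$N_\kappa(p)=\Big\lceil\frac{1+\sqrt{8p+1}}2\Big\rceil,\qquad N_\Lambda(p)=\Big\lceil\frac{2p+1-\sqrt{8p+1}}2\Big\rceil=p+2-N_\kappa(p).$$

*Only $O(\sqrt x)$ integers $p\le x$ are excluded. For every sufficiently large $p$, each threshold equals the corresponding ceiling or exceeds it by one.*

*Proof.* The two ceilings are the least sample sizes not excluded by Theorem 1. Under the assumption on $p$, they satisfy the conditions of Theorems 2 and 4. For any large $p$, one further observation changes the relevant binomial coefficient by more than $C_0$. □

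### 4.2. Variance

Theorem 3 has no counterpart for $\Lambda$. Even for independent angles, unbiased estimation of one dependence parameter costs about $p$ observations relative to the Cramér–Rao bound.

PROPOSITION 2. *Let $N\to\infty$ with $p/N\to y\in(0,1]$, and let $F_N$ be an estimator of $\lambda_{12}$ that is unbiased at every $\xi$. Consider the parameter with $\Lambda=0$ and all concentrations equal to a fixed number, and put $v=E\sin^2\theta_1$. At this parameter,*

$$\liminf N\operatorname{Var}(F_N)\ge\frac1{v^2(1-y)}.$$

*In particular, $N\operatorname{Var}(F_N)\to\infty$ if $y=1$.*

*Proof.* Let $X$ consist of columns $3,\dots,p$ of $S$, and let $W$ be $X^TX/N$ with its diagonal entries replaced by $v$. Fix $m\ge1$, and define a polynomial $g$ by $1-xg(x)=(1-x/(4v))^m$. Then

$$f=s_1^T\big(I-Xg(W)X^T/N\big)s_2$$

is a polynomial in $T$ with $\partial f/\partial G_{12}=1$. Equation (1) gives $E[F_Nf]=1$, so $\operatorname{Var}(F_N)\ge1/Ef^2$.

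The sines are independent, bounded, and centered, so $Ef^2=v^2E\|I-Xg(W)X^T/N\|_F^2$. In operator norm, $W-X^TX/N$ tends to zero in every $L^q$, and $X/\sqrt N$ is bounded in every $L^q$. By the Marchenko–Pastur theorem,[27]

$$\frac{Ef^2}N=\frac{v^2}N\,E\operatorname{tr}\Big(I-\frac{XX^T}{4vN}\Big)^{2m}+o(1)\longrightarrow v^2\int(1-x/4)^{2m}\,d\varrho_y(x).$$

Here the limiting spectral law $\varrho_y$ of $XX^T/(vN)$ is supported in $[0,4]$ and has mass $1-y$ at zero. Letting $m\to\infty$ proves the claim. □

## 5. CONCLUSION AND FUTURE WORK

With known mean directions, the small-sample bias of the multivariate von Mises distribution has three regimes. Below about $\sqrt{2p}$ observations, every estimator of every parameter is biased. From there to about $p-\sqrt{2p}$, the bias can be removed from the concentrations but not from any dependence parameter. Beyond that point it can be removed from all parameters. Under the conditions of Theorem 3, the concentrations reach the parametric rate within a factor $1+\varepsilon$ of their threshold, whereas Proposition 2 shows that the dependence parameters do not have that rate at theirs.

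These results describe what is possible, and several steps remain before they give a practical method. The constant $C_0$ is far too large for the data sets of Ref. 5, and its optimal value is open. Algorithm 1 is explicit, but the variance bound of Theorem 3 applies to its conditional expectation given $T$, which we do not know how to compute efficiently. Theorem 1 remains valid when the mean directions are unknown, since they can be held fixed, but our constructions need them to be known.

It would also be useful to find the thresholds when prior knowledge forces some $\lambda_{jk}$ to vanish, which is the limiting case of a structure-aware penalty. The proof of Theorem 1 suggests that they depend on a low-rank completion problem on the dependence graph.
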